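\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Sx}{\boldsymbol{\Sigma}_x}
\newcommand{\Sy}{\boldsymbol{\Sigma}_y}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\tl}{\tilde\lambda}

\title{Why do nonlinearities weaken abstraction?\\ A short proof of the attenuation law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network represents a concept abstractly when changing the concept moves the representation in the same direction in every context. Yang, Saxe and Latham proved an attenuation law for this alignment: at infinite width and under a two-factor symmetry, erf and leaky ReLU multiply it by a factor between zero and one. Their proof bounds every entrywise power of the preactivation kernel and then expands each kernel map as a power series. Here we give a short proof with no expansions. After averaging within classes, a neuron multiplies each concept difference by a secant slope, and the law reduces to $2|ab|\le a^2+b^2$. The same argument covers every nonconstant monotone activation of finite variance, and bounds the magnitude of abstraction without monotonicity. We also give short derivations of the exact trajectory, the terminal law and the initialization law in two-layer linear networks.
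\end{abstract}

\section{Introduction}

A linear probe that separates red squares from red circles is useful on blue objects only if the direction from circle to square is similar in the two colors. The cosine between these two directions is called \emph{abstraction}. Yang, Saxe and Latham \cite{ysl} solved for its evolution in linear networks and proved that, in wide nonlinear networks, applying erf or leaky ReLU can only move it toward zero. This \emph{attenuation law} is the basis of their transformer experiments, and it is the result we take as their main theorem.

Their proof works with kernels. It computes the two kernel maps and writes the preactivation correlations in terms of five mode masses. It then proves an inequality for each Schur power, using a moment estimate and a binomial expansion. Finally, it finds the Taylor series of each map and checks that the coefficients are nonnegative and that the map is monotone. This leaves a natural question: \textit{Can the law be seen directly in a single neuron?} We show that it can.

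\paragraph{Key contributions.}
In Section~\ref{sec:attenuation} we obtain the attenuation law at full strength, including within-class variation, singular kernels, negative abstraction and the exact attenuation factor. The proof (Appendix~\ref{app:main}) takes two conditional expectations and applies $2|ab|\le a^2+b^2$. It treats all activations at once, and so also gives the extension to other nonlinearities conjectured in \cite{ysl}. In Section~\ref{sec:linear} we reprove the exact solution that gives \cite{ysl} its title, together with its two main consequences. The exact solution uses the same separation of variables as in \cite{ysl}; the savings there are in deriving the flow and the consequences.

\paragraph{Related work.} Three lines of work are relevant.

\textit{Abstract representations.} Abstraction is the parallelism score of Bernardi et al.\ \cite{bernardi}, and a score of one corresponds to a linear representation in the sense of \cite{park}. Alleman et al.\ \cite{alleman} studied how the activation affects the learned geometry. Our setting and the laws we reprove are from \cite{ysl}, which contains the only earlier proof of the attenuation law that we know. The auxiliary quantities $X,U,Y,V$ in that proof are, up to scale, the variances and covariances of the random pairs $x$ and $y$ in ours.

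\textit{Infinite-width kernels.} The erf and ReLU kernel maps are due to Williams \cite{williams} and Cho and Saul \cite{cho}. For general activations, Hermite expansion gives a kernel map with nonnegative Taylor coefficients \cite{daniely}. Combining this with the Schur-power bound of \cite{ysl} is another route to general activations. We need neither ingredient.

\textit{Gaussian maximal correlation.} Functions of two jointly Gaussian variables are never more correlated, in magnitude, than the variables themselves \cite{gebelein}. The usual proof uses Hermite polynomials \cite{lancaster}; see \cite{yu} for another. We reduce the upper bound in the attenuation law to a conditional form of this inequality for odd functions, and prove that form directly. The device we use, a quadratic inequality weighted by a positive eigenfunction, is the classical Schur test \cite{schur}.

\section{Problem setting}\label{sec:setting}

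Following \cite{ysl}, there are $N=4n$ samples, indexed by $(s,c,i)\in\{\pm1\}^2\times[n]$ with $n\ge1$. We call $s$ the shape, $c$ the color and $(s,c)$ the class. A \emph{kernel} is a positive semidefinite $N\times N$ matrix.

\subsection{Abstraction score}

Let $\mathbf d_c\in\mathbb R^N$ have entry $s/(2n)$ at $(s,c,i)$ and vanish on the other color. If the columns of $\Z$ represent the samples, then $\Z\mathbf d_c$ is half the difference between the two class centroids of color $c$. The abstraction of a kernel $\mathbf A=\Z^\top\Z$ is the cosine between these two vectors,
\begin{equation}\label{eq:score}
\alpha_{\mathbf A}=\frac{\mathbf d_+^\top\mathbf A\mathbf d_-}
{\sqrt{(\mathbf d_+^\top\mathbf A\mathbf d_+)(\mathbf d_-^\top\mathbf A\mathbf d_-)}}.
\end{equation}
It is \emph{defined} when the denominator is positive.

\subsection{Assumptions}

\begin{assumption}[Two-factor symmetry, 2FS]\label{ass:2fs}
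The preactivation kernel $\Q$ is invariant under permutations of the samples within any class, and under each of the relabelings $s\mapsto-s$ and $c\mapsto-c$.
\end{assumption}

A 2FS kernel $\mathbf A$ has five kinds of entries: $a_d$ on the diagonal, and $a_2,a_{1s},a_{1c},a_0$ for distinct samples that share both factors, shape only, color only, or neither. Put $\bar a=(a_d+(n-1)a_2)/n$. Summing along a row shows that the unit vectors $\bchi_S$ and $\bchi_{SC}$, with entries $s/\sqrt N$ and $sc/\sqrt N$, are eigenvectors. Their eigenvalues are $\lambda_S,\lambda_{SC}=n(\bar a-a_{1c})\pm n(a_{1s}-a_0)$. The two factors under the root in \eqref{eq:score} are equal, and
\begin{equation}\label{eq:entries}
\alpha_{\mathbf A}=\frac{a_{1s}-a_0}{\bar a-a_{1c}}
=\frac{\lambda_S-\lambda_{SC}}{\lambda_S+\lambda_{SC}}.
\end{equation}

\begin{assumption}[Infinite width]\label{ass:width}
The preactivations of one neuron across the samples form a vector $\z\sim\mathcal N(0,\Q)$. The feature kernel is $\K=\E[\phi(\z)\phi(\z)^\top]$, where the Borel function $\phi$ acts coordinatewise and $\E\|\phi(\z)\|^2<\infty$.
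\end{assumption}

The symmetries of $\Q$ preserve the law of $\z$, and hence that of $\phi(\z)$. Thus $\K$ is also 2FS.

\section{Attenuation in nonlinear networks}\label{sec:attenuation}

\subsection{Can a nonlinearity improve abstraction?}

\begin{theorem}[Attenuation law]\label{thm:main}
Suppose Assumptions~\ref{ass:2fs} and~\ref{ass:width} hold and $\alpha_\Q$ is defined.
\begin{enumerate}
\item[(i)] Whenever $\alpha_\K$ is defined, $|\alpha_\K|\le|\alpha_\Q|$.
\item[(ii)] If $\phi$ is nondecreasing and nonconstant, then $\alpha_\K$ is defined and lies in the closed interval between $0$ and $\alpha_\Q$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. A neuron has one shape difference for each color, say $y_+$ and $y_-$. On average, the activation turns $y_c$ into $y_cr_c$, where $r_c$ is a secant slope that does not depend on the sign of $y_c$. If $\alpha_\Q\ge0$, averaging over the signs replaces $y_+y_-$ by a nonnegative weight. The upper bound then comes from $2|r_+r_-|\le r_+^2+r_-^2$, and the lower bound from $r_+r_-\ge0$.

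The formal statement in \cite{ysl} also specifies the factor relating the two scores. Let $\psi(q)=\E[\phi(u)\phi(u')]$, where $(u,u')$ is a centered Gaussian pair with variances $q_d$ and covariance $q$. The entries of $\K$ are then $k_\mu=\psi(q_\mu)$.

\begin{corollary}[Exact attenuation factor]\label{cor:factor}
In the setting of Theorem~\ref{thm:main}, let $\phi(t)=\operatorname{erf}(\beta t)$ with $\beta>0$, or $\phi(t)=\max\{t,\omega t\}$ with $\omega\in[0,1]$. Define
\begin{equation}\label{eq:factor}
\mathcal A_\phi(\Q)=\frac{\psi(q_{1s})-\psi(q_0)}{q_{1s}-q_0}\cdot
\frac{\bar q-q_{1c}}{\bar k-k_{1c}},
\end{equation}
reading the first quotient as $\psi'(q_0)$ if $q_{1s}=q_0$. Then $\alpha_\K=\mathcal A_\phi(\Q)\,\alpha_\Q$ and $0\le\mathcal A_\phi(\Q)\le1$.
\end{corollary}

This is the factor of \cite{ysl}, with the weighted sum of two secant slopes in its denominator collected into one quotient. See Appendix~\ref{app:factor} for the proof.

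\subsection{When is attenuation strict, and can the sign change?}

The next two facts are not needed for the law, but describe its boundaries (see Appendix~\ref{app:strict}).

\begin{proposition}[Strictness and sign reversal]\label{prop:strict}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] If $0<|\alpha_\Q|<1$, then $|\alpha_\K|<|\alpha_\Q|$ for erf. The same holds for leaky ReLU if $\omega<1$ and $\bar q+q_{1c}>0$.
\item[(ii)] For GELU, $\phi(t)=t\Phi(t)$ with $\Phi$ the normal CDF, some 2FS kernel $\Q$ has $\alpha_\K<0<\alpha_\Q$.
\end{enumerate}
\end{proposition}

Thus GELU, the activation ablated in the experiments of \cite{ysl}, never improves positive abstraction in this model, although its attenuation factor can be negative.

\section{Solutions to the linear model}\label{sec:linear}

Now let $\Z=\mathbf W\mathbf X$ and $\Q=\Z^\top\Z$, with loss
$\frac12\|\mathbf W_r\Z-\mathbf Y\|_F^2+\frac1{2\gamma}\|\mathbf W_r\|_F^2$ and $\gamma>0$.
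As in \cite{ysl}, the readout $\mathbf W_r$ is kept optimal while $\mathbf W$ follows gradient flow. The kernels $\Sx=\mathbf X^\top\mathbf X$, $\Sy=\mathbf Y^\top\mathbf Y$ and $\Q(0)$ are 2FS. For $m\in\{S,SC\}$ put $\tl_m=\gamma\lambda_m^{(\Q)}$ and $b_m=\lambda_m^{(\Sx)}\lambda_m^{(\Sy)}$. Assume $\tl_m(0)>0$ and $b_S>0$, and write
\[
\rho=\sqrt{b_{SC}/b_S},\qquad \nu=\tl_{SC}/\tl_S,\qquad
\alpha=\alpha_\Q=\frac{1-\nu}{1+\nu}.
\]
Both theorems below are due to \cite{ysl}. We prove them in Appendix~\ref{app:linear}.

\begin{theorem}[Exact solution and terminal abstraction]\label{thm:exact}
Let $F(u)=\frac12u^2+2u+\log u$. Along the flow,
\[
F\Big(\tl_S\frac{1-\alpha}{1+\alpha}\Big)-\rho^2F(\tl_S)
=F(\tl_{SC}(0))-\rho^2F(\tl_S(0)),
\qquad t=\frac{F(\tl_S)-F(\tl_S(0))}{2\gamma b_S}.
\]
Moreover, $\alpha(t)\to\alpha_\infty=(1-\rho)/(1+\rho)$ as $t\to\infty$.
\end{theorem}

\begin{theorem}[Initialization scale and maximum abstraction]\label{thm:init}
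Let $0<\rho<1$, fix $\nu(0)=\nu_0>\rho$, and let $\tl_S(0)=\kappa$. Then $\sup_{t>0}\alpha(t)$ is strictly decreasing in $\kappa$. It tends to $1$ as $\kappa\downarrow0$ and to $\alpha_\infty$ as $\kappa\to\infty$.
\end{theorem}

The proof in \cite{ysl} also assumes $\rho>0$. This is necessary, since for $\rho=0$ the supremum is always $1$.

\section{Discussion}

The attenuation law holds because an activation rescales a neuron's shape difference by a different slope in each context. Unequal slopes can only reduce the magnitude of the alignment, and nonnegative slopes cannot reverse its sign. \textbf{Limitations.} We keep the Gaussian and 2FS assumptions of \cite{ysl}. We do not revisit its results on depth, metastability or nonlinear training dynamics. \textbf{Future work.} It would be useful to bound the error in the law when the symmetry holds only approximately, as it does in trained networks.

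\appendix

\section{Proofs for Section~\ref{sec:attenuation} (nonlinear networks)}

\subsection{Attenuation law}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_c=\mathbf d_c^\top\z$ and $v_c=\mathbf d_c^\top\phi(\z)$. Their second moments do not depend on $c$, so
\[
\alpha:=\alpha_\Q=\frac{\E[y_+y_-]}{\E[y_+^2]},\qquad
\alpha_\K=\frac{\E[v_+v_-]}{\E[v_+^2]}.
\]

\paragraph{Step 1: split the neuron into independent parts.}
Let $x_c$ be the mean of $\z$ over color $c$. The mean over class $(s,c)$ is $x_c+sy_c$, so
\[
z_{s,c,i}=x_c+sy_c+\varepsilon_{s,c,i},\qquad \textstyle\sum_i\varepsilon_{s,c,i}=0.
\]
The relabeling $s\mapsto-s$ fixes $x=(x_+,x_-)$ and negates $y=(y_+,y_-)$, so $x$ and $y$ are uncorrelated. Permutations within class $(s,c)$ fix $x$, $y$ and the residuals of the other classes. The covariance of any of these with $\varepsilon_{s,c,i}$ is therefore the same for all $i$, and summing over $i$ shows that it is zero. Being jointly Gaussian, $x$, $y$ and the four residual vectors are mutually independent.

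\paragraph{Step 2: average over the residuals.}
By symmetry all the $\varepsilon_{s,c,i}$ have the same law. Put $f(t)=\E\,\phi(t+\varepsilon_{s,c,i})$. By Fubini's theorem $f(x_c\pm y_c)$ is almost surely finite, and
\[
\E[v_c\mid x,y]=y_cr_c,\qquad r_c:=\frac{f(x_c+y_c)-f(x_c-y_c)}{2y_c}.
\]
The slope $r_c$ depends only on $x_c$ and $|y_c|$. Given $(x,y)$, the variables $v_+$ and $v_-$ are independent. This fact and Jensen's inequality give, respectively,
\begin{equation}\label{eq:residual}
\E[v_+v_-]=\E[y_+y_-r_+r_-],\qquad \E[y_c^2r_c^2]\le\E[v_c^2].
\end{equation}

\paragraph{Step 3: average over the signs.}
We may assume $\alpha\ge0$: otherwise negate $y_-$ and $v_-$, which negates both scores and preserves $r_-$ and \eqref{eq:residual}. Set
\[
p=\E\big[y_+y_-\bigm| x,|y_+|,|y_-|\big].
\]
Then $p\ge0$. Indeed, if $\alpha=1$ then $y_+=y_-$. If $\alpha<1$, the density of $y$ is a decreasing function of $y_+^2+y_-^2-2\alpha y_+y_-$, so given the magnitudes, equal signs are at least as likely as opposite signs.

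Gaussian regression gives $\E[y_+y_-\mid x,y_c]=\alpha y_c^2$, and hence $\E[p\mid x,|y_c|]=\alpha y_c^2$. By \eqref{eq:residual} we have $\E[v_+v_-]=\E[p\,r_+r_-]$, and
\begin{equation}\label{eq:key}
\E\big[p\,|r_+r_-|\big]\;\le\;\frac12\sum_{c}\E[p\,r_c^2]
\;=\;\frac\alpha2\sum_c\E[y_c^2r_c^2]\;\le\;\alpha\,\E[v_+^2].
\end{equation}
This proves (i).

If $\phi$ is nondecreasing then so is $f$, so $r_c\ge0$ and $\E[p\,r_+r_-]\ge0$. If $\phi$ is also nonconstant, then for fixed $x$ and residuals we have $v_+>0$ once $y_+$ is large enough. Hence $\E[v_+^2]>0$, which proves (ii).
\end{proof}

\subsection{Exact attenuation factor}\label{app:factor}

Formula \eqref{eq:factor} makes sense at $q_{1s}=q_0$ because $\psi$ is differentiable on $(-q_d,q_d)$. For erf and leaky ReLU, respectively, it equals \cite{williams,cho}
\[
\frac2\pi\arcsin\frac{2\beta^2q}{1+2\beta^2q_d}
\qquad\text{and}\qquad
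\omega q+\frac{(1-\omega)^2}{2\pi}\Big[\sqrt{q_d^2-q^2}+q\Big(\pi-\arccos\frac q{q_d}\Big)\Big].
\]
We make no other use of these formulas.

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
The identity $\alpha_\K=\mathcal A_\phi(\Q)\alpha_\Q$ follows from \eqref{eq:entries}. If $\alpha_\Q\ne0$, Theorem~\ref{thm:main}(ii) gives $0\le\mathcal A_\phi(\Q)\le1$. If $\alpha_\Q=0$, change the covariance of $y_+$ and $y_-$ in Step~1 from $0$ to a small $\delta>0$. This gives a 2FS kernel with positive abstraction, in which $(q_{1s},q_0)$ becomes $(q_0+\delta,q_0-\delta)$ and the other entries are unchanged. In particular $|q_0|<q_d$. The factor of the new kernel lies in $[0,1]$ and tends to $\mathcal A_\phi(\Q)$ as $\delta\downarrow0$.
\end{proof}

\subsection{Strictness and sign reversal}\label{app:strict}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
(i) As in Step~3, take $0<\alpha<1$, so that $p>0$ almost surely. If $\alpha_\K=\alpha$, both inequalities in \eqref{eq:key} are equalities. The first forces $r_+=r_-$, since the slopes are nonnegative, and the second forces $v_+=y_+r_+$. Thus $v_+=y_+r_-$ almost surely. Condition on $x$, $y_-$ and the residuals. Then $r_-$ is fixed and $y_+$ has a positive density, so by continuity $v_+$ is a constant multiple of $y_+$ on the whole line.

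For erf this is impossible, because $v_+$ is bounded and is positive for large $y_+$. For leaky ReLU and large $y_+$ we have $2v_+=(1+\omega)y_++(1-\omega)x_+$. If $\omega<1$ this forces $x_+=0$ almost surely, contradicting $\E[x_+^2]=(\bar q+q_{1c})/2>0$.

(ii) Take $z_{s,c,i}=c\tau\xi+s\delta\eta_c$ with $\tau,\delta>0$. Here $\xi$ is standard normal, and $(\eta_+,\eta_-)$ is a Gaussian pair independent of $\xi$, with standard marginals and correlation $\frac12$. The covariance of $\z$ is 2FS with $\alpha_\Q=\frac12$. Since $\phi'$ is bounded, $v_c/\delta\to\eta_c\phi'(c\tau\xi)$ in $L^2$ as $\delta\downarrow0$. Therefore
\[
\alpha_\K\longrightarrow\frac{\E[\phi'(\tau\xi)\phi'(-\tau\xi)]}{2\,\E[\phi'(\tau\xi)^2]}.
\]
As $\tau\to\infty$, the numerator multiplied by $\sqrt{2\pi}\,\tau$ tends to $\int_{\mathbb R}\phi'(t)\phi'(-t)\,dt$ by dominated convergence. This integral is negative, because
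\[
\phi'(t)\phi'(-t)=\frac{d}{dt}\big[t\,\Phi(t)(1-\Phi(t))\big]-t^2\Phi'(t)^2.
\]
So $\alpha_\K<0$ if we choose $\tau$ large and then $\delta$ small.
\end{proof}

\section{Proofs for Section~\ref{sec:linear} (linear networks)}\label{app:linear}

\subsection{Exact solution and terminal abstraction}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\mathbf B=(\mathbf I+\gamma\Q)^{-1}$. The readout $\mathbf W_r=\gamma\mathbf Y\mathbf B\Z^\top$ has residual $\mathbf Y-\mathbf W_r\Z=\mathbf Y\mathbf B$. It therefore satisfies the optimality condition $\mathbf W_r=\gamma(\mathbf Y-\mathbf W_r\Z)\Z^\top$, and gradient flow gives
\[
\dot\Z=\mathbf W_r^\top(\mathbf Y-\mathbf W_r\Z)\Sx=\gamma\Z\mathbf B\Sy\mathbf B\Sx.
\]
The flow exists for all $t\ge0$ because $\|\mathbf B\|\le1$. The induced equation for $\Q$ is invariant under the 2FS symmetries, so by uniqueness $\Q(t)$ stays 2FS. Hence $\dot\Z\bchi_m=\gamma b_m(1+\tl_m)^{-2}\Z\bchi_m$. Since $\tl_m=\gamma\|\Z\bchi_m\|^2$ and $F'(u)=(1+u)^2/u$,
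\[
\frac{d\tl_m}{dt}=\frac{2\gamma b_m\tl_m}{(1+\tl_m)^2},
\qquad\text{so}\qquad
F(\tl_m(t))=F(\tl_m(0))+2\gamma b_mt.
\]
The case $m=S$ is the formula for $t$, and eliminating $t$ between the two modes gives the other formula.

If $b_m>0$ then $\tl_m\to\infty$, so $\frac d{dt}\tl_m^2=4\gamma b_m\tl_m^2/(1+\tl_m)^2\to4\gamma b_m$. Thus $\tl_m^2/t\to4\gamma b_m$, and this also holds if $b_m=0$. Taking the ratio of the two modes gives $\nu\to\rho$.
\end{proof}

\subsection{Initialization scale}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
For $r,u>0$ define
\[
H_r(u)=F(ru)-\rho^2F(u)
=\tfrac12(r^2-\rho^2)u^2+2(r-\rho^2)u+(1-\rho^2)\log u+\log r.
\]
These functions are used in \cite{ysl} to study threshold crossings; here they replace the nullcline analysis. They are strictly increasing in $r$. For $r\ge\rho$, $H_r$ increases strictly in $u$ from $-\infty$ to $\infty$. For $r<\rho$, it tends to $-\infty$ at both ends, so $M(r)=\max_uH_r(u)$ is finite and strictly increasing on $(0,\rho)$.

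By Theorem~\ref{thm:exact}, the trajectory satisfies $H_\nu(\tl_S)=C:=H_{\nu_0}(\kappa)$ while $\tl_S$ runs through $[\kappa,\infty)$. Eventually $H_\rho(\tl_S)>C$, and so $\nu<\rho$. Since $\nu\to\rho$ and $\nu_0>\rho$, the ratio $\nu$ attains a minimum $\nu_*\in(0,\rho)$ at a positive time. For $u\ge\kappa$ we have $H_{\nu_*}(u)\le C$, with equality where the minimum is attained. For $u<\kappa$ we have $H_{\nu_*}(u)<H_{\nu_0}(u)<C$. Therefore
\[
M(\nu_*)=H_{\nu_0}(\kappa).
\]
The right side increases strictly from $-\infty$ to $\infty$ with $\kappa$. Since $M$ is finite and strictly increasing on $(0,\rho)$, it follows that $\nu_*$ increases strictly with $\kappa$, with limits $0$ and $\rho$. The theorem follows from $\sup_{t>0}\alpha(t)=(1-\nu_*)/(1+\nu_*)$.
\end{proof}

\end{document}
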